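# Interactions that work however the interfaces change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial tree is an interface that changes in response to what passes through it. Spivak showed that polynomial trees form a symmetric monoidal closed category $\mathbf{PolyTr}$, whose morphisms may rewire themselves in every round. Some interaction patterns, such as wiring diagrams, make sense for all interfaces at once. We determine all such patterns, reading "at once" as relational parametricity.

Our classification covers every shape built from the tensor product, its unit, the internal hom, the substitution product, and the products indexed by finite posets. Each parametric operation follows one fixed wiring forever, and acts in each round by a composite of structure maps. The time-invariant parametric operations between monoidal closed shapes form precisely the free symmetric monoidal closed category. Thus polynomial trees are a full and faithful model of intuitionistic multiplicative linear logic, unit included. For fixed interfaces, fullness fails.

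## 1 Introduction

A wiring diagram can be drawn before anyone knows what its wires will carry. An arbitrary map of polynomial functors need not have this property, since it may inspect the values it routes. The morphisms of $\mathbf{PolyTr}$ [Spi26] are freer still. The interfaces change after each round, and the interaction pattern may change with them, using the entire history.

This raises a basic question about the formalism. Which interaction patterns work for *every* choice of interfaces? The monoidal closed structure supplies some. Are there others, and does the model impose extra equations on the ones it supplies?

For fixed interfaces there are others. Every polynomial $p$ has a map $p\to p\otimes p$ that shows one output to two listeners and ignores the second reply. Once replies reshape interfaces, this procedure breaks down. The second listener expects the interface produced by its own reply, and no system has that interface.

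We show that evolving interfaces rule out every such shortcut, at all higher-order shapes. Call a family of morphisms *parametric* if it preserves binary relations between interfaces, as in [Rey83]. We allow the unit, tensor product and internal hom of [Spi26], together with the substitution product $\triangleleft$ and the other dependence products of [SS22]. We prove the following.

- A parametric operation pairs the occurrences of variables into wires, and this wiring never changes.
- In each round it acts by one of finitely many composites of structure maps. The choice can depend only on the number of the round, and every sequence of choices occurs.
- Between monoidal closed shapes, the time-invariant parametric operations are exactly the morphisms of the free symmetric monoidal closed category. For unit-free shapes, time-invariance is automatic.

Results of this kind are called full completeness theorems, and most concern unit-free logic [AJ94, BS96]. The closest in formulation uses binary relations on Chu spaces [DHPP26]. It treats unit-free classical formulas up to an observational quotient, and leaves the unquotiented statement open. Murawski and Ong [MO03] handle the intuitionistic unit, using games with a special move and special conditions on strategies. Here no quotient is taken, and the model was built for an unrelated purpose. Soloviev [Sol97] proved faithfulness for vector spaces, where fullness fails. For Dialectica categories [dP89], close relatives of $\mathbf{Poly}$, Hedges [Hed14] proved a relative completeness theorem for provability. With a sequential product, Simmons and Kissinger [SK24] characterize the consistent wirings of causal theories. We know of no earlier classification of all parametric operations that includes such a product.

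**Plan of the paper.** Section 2 fixes notation. In Section 3 we state the theorems and reduce the classification to the first round of interaction. In Section 4 we show that the first round is a composite of structure maps. In Section 5 we identify the equations between monoidal closed composites.

## 2 Preliminaries

We recall what we need about $\mathbf{Poly}$ and $\mathbf{PolyTr}$; see [NS25, Spi26]. All position and direction sets lie in a fixed Grothendieck universe containing an infinite set.

### 2.1 Polynomials and polynomial trees

A polynomial $p$ has positions $i:p(1)$ and directions $d:p[i]$. We call the pair $(i,d)$ an *outcome*. A map $\varphi\colon p\to q$ consists of functions $\varphi_1\colon p(1)\to q(1)$ and $\varphi_i^\sharp\colon q[\varphi_1i]\to p[i]$. The positions of $[p,q]$ are these maps, and a direction at $\varphi$ is a pair $(i,e)$ with $e:q[\varphi_1i]$. An outcome of $[p,q]$ therefore determines outcomes $(i,\varphi_i^\sharp e)$ of $p$ and $(\varphi_1i,e)$ of $q$.

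A *polynomial tree* $\mathtt p$ consists, coinductively, of a root polynomial and a child tree for each of its outcomes. We label nodes by polynomials rather than by the codes of [Spi26], which gives an equivalent category. The constant tree on $p$ is written $\overline p$.

The tree $[\mathtt p,\mathtt q]$ has as its root the internal hom of the roots. Its child at an outcome is the internal hom of the two corresponding children. An *element* of a tree consists of a root position and, for each direction there, an element of the resulting child. Morphisms $\mathtt p\to\mathtt q$ are the elements of $[\mathtt p,\mathtt q]$.

### 2.2 Dependence products

Let $Q$ be a finite poset and $(p_q)_{q:Q}$ a family of polynomials. A position $s$ of $\boxtimes_Qp_q$ is specified by recursion along $Q$. Its component $s_q$ assigns a position of $p_q$ to each family $(d_r)_{r<q}$ with $d_r:p_r[s_r(d_{<r})]$. A direction at $s$ is a family $(d_r)_{r:Q}$ satisfying the same condition. Discrete posets give $\otimes$, chains give $\triangleleft$, and the empty poset gives $\mathcal y$.

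These functors have the *structure maps* of a dependence category [SS22]:

- isomorphisms that relabel $Q$, or identify a one-factor product with its factor;
- isomorphisms between an iterated product and the product over the poset obtained by substitution;
- maps $\boxtimes_Q\to\boxtimes_{Q'}$, when $Q'$ has the same elements as $Q$ and more relations.

They only regroup functions or add ignored arguments. Hence they are natural, and two parallel composites with the same effect on indices agree.

For trees, define $\boxtimes_Q$ by taking the product of the roots and, at each outcome, the product of the corresponding children. Structure maps preserve the outcome in each factor, so they lift to trees by repetition at every node.

### 2.3 Shapes and canonical expressions

A *shape* is an expression built from variables using $\boxtimes_Q$ and $[-,-]$. It is *plain* if all its posets are discrete. A subshape is *negative* if it lies in the first argument of an odd number of homs, and *positive* otherwise.

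Assigning polynomials $p$ or trees $\mathtt p$ to the variables of $A$ gives a polynomial $A(p)$ or a tree $A(\mathtt p)$. An outcome of $A(p)$ determines an outcome at each occurrence of a variable. By induction on $A$,

$$\text{a child of }A(\mathtt p)\text{ is obtained by advancing each occurrence along its own outcome.}\tag{1}$$

A *wiring* $\lambda$ of $A$ is a variable-preserving bijection between its negative and positive occurrences. Its pairs are *wires*. Giving each wire its own variable produces a shape $A^\lambda$, of which $A$ is a substitution instance.

A *canonical expression* is built from identities, structure maps and evaluation, using composition, products and currying. It can be interpreted in $\mathbf{Poly}$ and in $\mathbf{PolyTr}$, and the first interpretation is the root of the second. Write $\mathrm{Can}(A)$ for the set of families of positions $(t_p:A(p)(1))_p$ denoted by canonical expressions $\mathcal y\to A$.

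Let $\mathbf F$ be the free symmetric monoidal closed category on the variables. For plain $A$, put $\mathbf F(A)=\mathbf F(\mathcal y,A)$. We use two results of Kelly and Mac Lane [KM71].

- *Cut elimination.* Every morphism of $\mathbf F$ is denoted by a cut-free derivation, with atomic axioms, in the sequent calculus of intuitionistic multiplicative linear logic. See [AHH26, §2] for this calculus.
- *Coherence.* Call a plain shape *proper* if it has no subshape $[B,C]$ in which $B$ contains a variable and $C$ does not. Parallel morphisms of $\mathbf F$ between proper shapes are equal if they pair the occurrences in the same way.

## 3 Parametric operations

### 3.1 Relations and the main theorems

In this section we say what it means to work for all interfaces at once, and state the classification.

A *relation* between polynomials consists of a relation on positions and, for each related pair, a relation on their directions. Relations lift to shapes in the usual way.

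- Two positions of a hom are related if they send related positions to related positions and pull related directions back to related directions. Directions are related componentwise.
- Two positions of $\boxtimes_Q$ are related if, for each $q$, related outcomes at all $r<q$ lead to related positions at $q$. Two directions are related if they give related outcomes in every factor.

Related outcomes of a shape thus give related outcomes at each occurrence. Identity relations lift to identity relations, and total relations lift to total relations.

A relation between trees consists of a relation between the roots and, for each related pair of outcomes, a relation between the children. These lift to shapes by (1). Two elements are related if their root positions are related and, coinductively, so are their components at related directions.

**Definition 3.1.** A *parametric operation* of shape $A$ is a family of elements $\theta_{\mathtt p}$ of $A(\mathtt p)$ such that $\theta_{\mathtt p}$ and $\theta_{\mathtt p'}$ are related for every choice of relations between the trees in $\mathtt p$ and $\mathtt p'$. We write $\mathrm{Par}(A)$ for the set of these. An operation $B\to C$ is one of shape $[B,C]$. Parametric families of positions in $\mathbf{Poly}$ are defined in the same way.

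Let $\bigcirc\mathtt p$ be the tree with root $\mathcal y$ and only child $\mathtt p$. Since $A(\bigcirc\mathtt p)\cong\bigcirc A(\mathtt p)$, its elements are those of $A(\mathtt p)$. We call $\theta$ *time-invariant* if $\theta_{\bigcirc\mathtt p}=\theta_{\mathtt p}$, so that waiting an idle round changes nothing.

Identities, structure maps and evaluation preserve relations and commute with $\bigcirc$. Composition, products and currying preserve both properties. Canonical expressions therefore denote time-invariant parametric operations.

**Theorem 3.2.** *For every shape $A$ there is a bijection*
$$\sum_{\lambda\text{ a wiring of }A}\mathrm{Can}(A^\lambda)^{\mathbb N}\;\cong\;\mathrm{Par}(A),$$
*sending $(\lambda,(t_n)_n)$ to the operation that acts by $t_n$ in round $n$. Each set $\mathrm{Can}(A^\lambda)$ is finite. The time-invariant operations correspond to the constant sequences, and are exactly the interpretations of canonical expressions.*

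**Theorem 3.3.** *For plain $A$, the map $\mathbf F(A)\to\mathrm{Can}(A)$ is a bijection. Distinct elements of $\mathbf F(A)$ already differ when every variable is assigned $V\mathcal y^V$, for some finite set $V$.*

**Corollary 3.4.** *Plain shapes and time-invariant parametric operations form the free symmetric monoidal closed category. Every parametric operation between proper shapes, and in particular between unit-free plain shapes, is time-invariant.*

*Proof.* A time-invariant operation is determined by its root, as the proof of Theorem 3.2 shows. The first claim then follows from the two theorems. For the second, coherence and Theorem 3.3 leave at most one element in each $\mathrm{Can}(A^\lambda)$. ∎

**Example 3.5 (Copying).** The maps $p\to p\otimes p$ from the introduction are parametric in $\mathbf{Poly}$. The shape $[X,X\otimes X]$ has no wiring, so it has no parametric operation on trees.

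**Example 3.6 (Following the clock).** Write $\neg X=[X,\mathcal y]$. There are two canonical maps $\neg\neg X\otimes\neg\neg Y\to\neg\neg(X\otimes Y)$, according to which argument is called inside the other. They have the same wiring, but differ in $\mathbf F$ because they differ for Banach spaces [Are51]. Switching between them gives continuum many parametric operations. No parametric operation can let the observed values decide when to switch.

### 3.2 The first round

In this section we isolate the constraint that evolving interfaces place on a single round.

Any relation between roots extends to trees, by taking empty relations between children. Using identity relations, we see that the root position of $\theta_{\mathtt p}$ depends only on the roots of $\mathtt p$. Using arbitrary ones, we see that the resulting family $\theta.\mathtt{root}$ is parametric in $\mathbf{Poly}$.

**Lemma 3.7.** *Let $\theta:\mathrm{Par}(A)$. Fix polynomials $p$ and a direction at $(\theta.\mathtt{root})_p$. Every occurrence of a variable has the same outcome as some occurrence of that variable with the opposite sign.*

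*Proof.* Suppose the outcome $o$ appears at positive occurrences of $X$ and at no negative one. Extend $p$ to trees by putting $\overline0$ at the outcome $o$ of $p_X$, and $\overline{\mathcal y}$ at all other outcomes. Consider the root of the corresponding child of $A$.

By induction, a subshape containing none of the affected occurrences has value $\mathcal y$. One containing some has value $0$ if it is positive and $1$ if it is negative. Indeed, a product of copies of $\mathcal y$ with at least one $0$ is $0$, and likewise for $1$. For homs, use
$$[\mathcal y,0]=[1,\mathcal y]=[1,0]=0,\qquad[0,\mathcal y]=[\mathcal y,1]=[0,1]=1.$$
So the child has root $0$, although $\theta$ supplies an element of it. If $o$ appears only negatively, use $\overline1$ in place of $\overline0$. ∎

**Lemma 3.8.** *A parametric family in $\mathbf{Poly}$ is determined by its values at the assignments sending every variable to $V\mathcal y^V$, for nonempty $V$.*

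*Proof.* We use partial surjections, following Friedman [Fri75]. Given $p$, choose $V$ large enough that each $p_X$ receives a relation from $V\mathcal y^V$ that is a partial surjection on positions and on each direction set. We claim that the lifted relation has the same property. Every shape has nonempty position and direction sets at $V\mathcal y^V$.

Positions of homs and products are families of functions. A related family on the $p$ side is unique, because each of its arguments has a preimage. Conversely, a family on the $p$ side lifts by choosing preimages of its values, and choosing arbitrarily at arguments outside the domain. For $\boxtimes_Q$, both steps proceed by recursion along $Q$. Directions are tuples, and are treated one component at a time.

The value of the family at $p$ is therefore the unique position related to its value at $V\mathcal y^V$. ∎

The following is proved in Section 4.

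**Proposition 3.9.** *For each shape $A$ there is a finite list of canonical expressions $\mathcal y\to A^\lambda$, for various wirings $\lambda$, such that the root of every $\theta:\mathrm{Par}(A)$ is an instance of one of them. If $A$ is plain, these expressions use only plain shapes.*

### 3.3 Later rounds

*Proof of Theorem 3.2, given Proposition 3.9.* Every element of $\mathrm{Can}(A^\lambda)$ is the root of a parametric operation, so this set is finite. By Lemma 3.7, each of its elements gives the two ends of any wire the same outcome. Hence after acting by $t_0$ we are again in a tree of shape $A^\lambda$, and can continue with $t_1$. This defines the stated operation, which is parametric because each $t_n$ is.

Let $V$ be a nonempty set containing the occurrences in $A$, and assign $V\mathcal y^V$ to every variable. There is a direction $u^*$ of $A$ that makes the position at each negative occurrence, and the direction at each positive occurrence, equal to that occurrence's name. To construct it, choose by induction such a direction for each positive subshape and such a position for each negative one, using constant functions throughout. Against any $t:\mathrm{Can}(A^\lambda)$, the outcome on a wire $k$ is then
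$$o_k^*=(\text{negative end of }k,\ \text{positive end of }k).$$
These outcomes are pairwise distinct, and they determine $\lambda$.

Now let $\theta:\mathrm{Par}(A)$. Its root is an instance of some $t_0:\mathrm{Can}(A^\lambda)$. The wiring is unique by the previous paragraph, and $t_0$ is unique by Lemma 3.8.

Given trees $\mathtt q_k$ indexed by the wires, assign to each variable the tree with root $V\mathcal y^V$, child $\mathtt q_k$ at $o_k^*$, and child $\overline{\mathcal y}$ elsewhere. Call this assignment $\mathtt m(\mathtt q)$. Let $\theta'_{\mathtt q}$ be the component of $\theta_{\mathtt m(\mathtt q)}$ at $u^*$. Relations that are the identity at the root show that $\theta':\mathrm{Par}(A^\lambda)$.

We claim that $\theta$ continues as $\theta'$ whatever happens in the first round. Take any $\mathtt p$ and any root direction $u$. Let $o_k$ be the outcome on wire $k$, and $\mathtt q_k$ the corresponding child. Relate $\mathtt m(\mathtt q)$ to $\mathtt p$ by the total relation at the roots. For each wire $k$, use the identity of $\mathtt q_k$ at the pair $(o_k^*,o_k)$ for its variable, and use empty relations elsewhere. Then $u^*$ is related to $u$, and the relation between the children of $A$ is the identity. So the component of $\theta_{\mathtt p}$ at $u$ is $\theta'_{\mathtt q}$.

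The shape $A^\lambda$ has only one wiring. Iterating therefore yields a unique sequence $(t_n)$ whose operation agrees with $\theta$ to every finite depth. This proves the bijection.

Finally, $\bigcirc$ shifts the sequence, so time-invariance means constancy. A canonical expression for $t$ denotes a time-invariant operation with root $t$, and hence denotes $(t,t,\ldots)$. ∎

## 4 The first round is canonical

We prove Proposition 3.9 by writing the outcomes as finite terms. Lemma 3.7 imposes equations between these terms, and their sizes then tell us in which order to apply the structure maps.

### 4.1 Flat shapes

A *box* is a shape $[\boxtimes_Ix_s,\boxtimes_Ox'_o]$ and a *binder* is a shape $[[a,b],c]$, where all the entries are variables. Both are called *nodes*. A shape is *flat* if it is $[\Gamma,z]$, where $z$ is a variable and $\Gamma$ is a tensor product of nodes.

Given $A$, choose a variable $x_B$ for each occurrence of a subshape $B$. Take $B$ itself if it is a variable, and a fresh variable otherwise. Assign a node to each nonvariable $B$ as follows.

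| $B$ | positive | negative |
|---|---|---|
| $\boxtimes_QB_q$ | $[\boxtimes_Qx_{B_q},\,x_B]$ | $[x_B,\,\boxtimes_Qx_{B_q}]$ |
| $[C,D]$ | $[[x_C,x_D],\,x_B]$ | $[x_B\otimes x_C,\,x_D]$ |

Let $\Gamma_B$ be the tensor of the nodes within $B$, and put $A^\flat=[\Gamma_A,x_A]$. Each fresh variable occurs once with each sign, and the old occurrences keep their signs. So wirings of $A$ and of $A^\flat$ correspond.

**Lemma 4.1.** *There is a canonical expression $\kappa\colon A\to A^\flat$ that has a canonical left inverse after each $x_B$ is replaced by $B$. For plain $A$, this holds in $\mathbf F$.*

*Proof.* Construct maps $\Gamma_B\otimes B\to x_B$ for positive $B$, and $\Gamma_B\otimes x_B\to B$ for negative $B$, by induction. For a product, move each $\Gamma_{B_q}$ into its factor by a structure map and use the inductive maps there. For a hom, pre- and postcompose with the inductive maps. In each case, compose with the node of $B$. Currying the map for $A$ gives $\kappa$.

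After substitution, each node has a canonical element, namely an identity or an evaluation. Supplying these elements turns every map just constructed into an identity, again by induction. This gives the left inverse. ∎

If $\theta$ is parametric, so is $\kappa\circ\theta$. It therefore suffices to prove Proposition 3.9 for flat shapes.

### 4.2 Terms

Consider a finite signature in which each argument of a symbol binds a specified number of variables. An *algebra* on a nonempty set $V$ interprets a symbol as a function
$$(V^{k_1}\to V)\times\cdots\times(V^{k_r}\to V)\longrightarrow V.$$
A relation between algebras is *compatible* if these functions send related arguments to related values. Here two functions are related when they take related inputs to related outputs. Terms are taken up to renaming of bound variables.

The next lemma is a tool of a familiar kind, for which we claim no novelty. It uses the representation of binding from [Chl08]; see [Atk09] for a version with Kripke relations.

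**Lemma 4.2.** *(a) If $\tau$ chooses an element of every algebra and preserves compatible relations, then $\tau$ is the value of a closed term.*

*(b) One algebra separates all closed terms, and any two are separated by a finite algebra.*

*Proof.* For nonempty $M$, define $T(M)$ inductively. Its elements are the members of $M$ and the expressions $f(g_1,\ldots,g_r)$ with $g_j\colon M^{k_j}\to T(M)$. Make it an algebra by restricting function arguments to $M$. A relation between $M$ and $M'$ extends inductively to a compatible relation between $T(M)$ and $T(M')$, relating expressions with the same head and related arguments.

Put $t_M=\tau(T(M))$. The tree $t_1$ is finite. The total relation between $M$ and $1$ shows that $t_M$ is obtained from $t_1$ by labelling each leaf in $1$ with a function $M^k\to M$, where $k$ counts the variables bound above that leaf. Graphs of functions show that these labels are natural in $M$. For $k=0$ this is impossible, and for $k>0$ the Yoneda lemma makes each label a projection. Hence $t_M$ is the value of one closed term $t$, independent of $M$.

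For any algebra $V$, the graph of evaluation $T(V)\to V$ is compatible. So $\tau(V)$ is the value of $t$, proving (a).

For (b), use $T(2)$, since different projections are different on a two-element set. Its elements are finite trees. Replacing all trees above a given size by one absorbing element gives a finite algebra in which sufficiently small terms keep their values. ∎

By adding constants, the lemma also applies to choices of functions $V^k\to V$, which are then given by terms in $k$ variables.

The *size* $|t|$ of a term counts its symbols, excluding variables. Write $s\sqsubseteq t$ if the closed term $s$ is a subterm of $t$.

**Lemma 4.3.** *Let $s_1,\ldots,s_k$ be distinct closed terms of size $e$, and let $r,r'$ be terms in $k$ variables.*

*(a) A closed subterm of $r(s)$ of size at most $e$ is a subterm of $r$ or of some $s_i$.*

*(b) If $r(s)=r'(s)$ and neither $r$ nor $r'$ contains an $s_i$, then $r=r'$.*

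*Proof.* A subterm properly containing a substituted copy of $s_i$ has size greater than $e$. This gives (a). In (b), it shows that the occurrences of the $s_i$ are exactly the substituted ones, so the substitution can be undone. ∎

### 4.3 The equations of a flat operation

In this section we fix a flat shape $E=[\Gamma,z]$ and assign $V\mathcal y^V$ to every variable. The formula for the internal hom gives a natural isomorphism
$$[V\mathcal y^V,q]\cong\mathcal y^V\triangleleft q\triangleleft V\mathcal y.\tag{2}$$
We may thus treat a binder $[[a,b],c]$ as having the output $c$ and the chain of inputs $a^\downarrow<b<a^\uparrow$. The *auxiliary* inputs $a^\downarrow$ and $a^\uparrow$ carry $\mathcal y^V$ and $V\mathcal y$. We omit the trivial position of the first, and the trivial direction of the second, from all formulas.

Every node $n$ now has an input poset $I_n$ and an output poset $O_n$. A direction of $n$ consists of an *argument* $u=(u_s)_{s:I_n}$, where $u_s$ is a function of the directions below $s$, and a direction $y_o$ for each output. A position of $n$ consists of functions
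$$n_o(u,y_{<o})\quad(o:O_n),\qquad n^s(u,y_{O_n})\quad(s:I_n),$$
which give the output positions and the input directions. Take these as the symbols of a signature, together with a constant $\delta$ for the direction of $z$. A direction of $E$ is then an algebra on $V$, and compatible relations give related directions.

Let $\theta:\mathrm{Par}(E)$. By Lemma 4.2, its root is given by terms. These are a position $P_z$ not containing $\delta$ and, for each node, an argument $u$ and output directions $D_o$. The outcome $(P,D)$ at every occurrence is determined by
$$\begin{gathered}D_s=n^s(u,D_{O_n}),\qquad P_s=u_s(D_{<s}),\qquad P_o=n_o(u,D_{<o}),\\ D_z=\delta,\qquad(P_a,D_a)=(D_{a^\downarrow},P_{a^\uparrow}).\end{gathered}\tag{3}$$

The negative occurrences are the outputs and the entries $a$ of binders. Their positions have pairwise distinct head symbols. The positive occurrences are $z$ and the nonauxiliary inputs. Their directions also have pairwise distinct heads. Apply Lemma 3.7 in an algebra separating all closed terms. It gives a unique wiring $\lambda$ such that both ends of each wire $w$ carry the same terms $(P_w,D_w)$. We call these wires *ordinary*, and also regard $a^\downarrow$ and $a^\uparrow$ as auxiliary wires.

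Define the *weight* of a node by
$$e_n=1+\sum_{s:I_n}|u_s|+\sum_{o:O_n}|D_o|.$$
Every input direction of $n$ has size $e_n$. For each ordinary wire,
$$D_w\not\sqsubseteq P_w.\tag{4}$$
For $w=z$ this holds because $P_z$ omits $\delta$. Otherwise $w$ is an input of a node. By (3) and Lemma 4.3(a), $D_w$ would occur in $u_w$, which is smaller, or in another input direction of that node, which has the same size and a different head.

### 4.4 Runs

In this section we describe how to apply the nodes of a wired flat shape one at a time. Applying a map to a convex set of wires is also the basis of the diagrams in [Rom24].

A subset $S$ of a poset $W$ is *convex* if it contains everything lying between two of its elements. Collapsing it to a point $*$ then gives a poset $W/S$. The point $*$ lies above whatever was below some element of $S$, and below whatever was above one. For empty $S$ it is isolated. Fibres of monotone maps are convex.

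A node $n$ can *fire* at a poset $W$ of wires if its inputs form a convex subset of $W$ whose induced order is contained in that of $I_n$. The result $W'$ is obtained by substituting $O_n$ for $*$ in $W/I_n$. Firing defines a map
$$n\otimes\boxtimes_W\longrightarrow\boxtimes_{W'}.$$
It uses structure maps to make $n\otimes\boxtimes_{I_n}$ the factor at $*$, and evaluates there.

**Definition 4.4.** Let $W_0$ be the disjoint union of the chains $a^\downarrow<a<a^\uparrow$, one for each binder. A *run* is an ordering of all the nodes in which they can fire successively, starting from $W_0$.

By (2), identity maps give a position of $\boxtimes_{W_0}$. A run ends at $\{z\}$, so it defines a map $\Gamma\to z$. Throughout a run, each $a^\downarrow$ is minimal and each $a^\uparrow$ is maximal.

**Lemma 4.5.** *Let $T\subseteq W$ be convex. A sequence of nodes that consumes only wires of $T$, and wires it produces itself, can fire from $W$ iff it can fire from $T$. If the results are $W'$ and $T'$, then the order of $W'$ is contained in that of $W/T$ with $T'$ substituted for $*$. After the missing relations are added, the map is that of firing inside the factor $\boxtimes_T$.*

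*Proof.* The order on the wires descended from $T$ evolves by the same rule in both cases. Collapsing these wires remains a monotone map to $W/T$, so they remain convex. The conditions for firing therefore agree. The statement about maps follows from naturality of the structure maps. ∎

Suppose $n$ fires at $W$, immediately followed by $m$. Say that $m$ *depends on* $n$ in either of two cases:

- $m$ consumes an output of $n$;
- in $W$, some input of $m$ is below an input of $n$, and some input of $m$ is above an input of $n$.

**Lemma 4.6.** *If $m$ does not depend on $n$, they can be exchanged without changing the resulting poset or map.*

*Proof.* In $W/I_n$, the collapsed point does not lie between inputs of $m$. Hence $I_m$ is convex there, and both input sets are fibres of $W\to(W/I_n)/I_m$. They can therefore be collapsed in either order. Neither collapse adds relations within the other set. Both composites make the two sets into factors of this double quotient, and evaluate in those factors. ∎

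**Lemma 4.7.** *After any sequence of firings from $W_0$ to $W$, the position of $\boxtimes_W$ is given by terms $\pi_w(y_{<w})$ in the symbols of the fired nodes. If $w<w'$, then $y_w$ occurs in $\pi_{w'}$, except possibly for the pair $a^\downarrow<a^\uparrow$ of a single binder.*

*Proof.* Initially $\pi_a=y_{a^\downarrow}$ and $\pi_{a^\uparrow}=y_a$. When $n$ fires, its argument is $u=(\pi_s)_{s:I_n}$, with the variables of $I_n$ bound. This contains $y_w$ for every other wire $w$ below an input. The outputs receive the terms $n_o(u,y_{<o})$. In the remaining terms, each $y_s$ with $s:I_n$ is replaced by $n^s(u,y_{O_n})$. These occurrences account for all the new relations. ∎

### 4.5 From operations to canonical expressions

**Proposition 4.8.** *In the setting of Section 4.3, listing the nodes by decreasing weight gives a run whose map is $\theta.\mathtt{root}$ at $V\mathcal y^V$.*

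*Proof.* Suppose an initial segment has fired, reaching $W$. We maintain two assertions. First, $\pi_w(D_{<w})=P_w$ for $w:W$. Second, on receiving the directions $(D_w)_{w:W}$, the map gives each fired node the direction prescribed by $\theta$. Both hold at $W_0$, by (3).

Let $n$ be the next node, and write $S=I_n$. If an input $s$ were an output of an unfired node $m$, then $e_m>|D_s|=e_n$, contrary to the choice of $n$. So $S\subseteq W$.

For $w:W\setminus S$, the term $D_w$ is $\delta$ or an input direction of another unfired node. Its size is at most $e_n$, and its head is not a symbol of $n$. Thus it contains no $D_s$ with $s:S$. The terms $\pi_s$ contain no symbol of $n$, and the terms $u_s$ have size less than $e_n$. Lemma 4.3(b), applied to $u_s(D_S)=P_s=\pi_s(D_S,D_{W\setminus S})$, therefore gives
$$u_s(y_S)=\pi_s(y_S,D_{W\setminus S}).\tag{5}$$

Let $s'<s$ in $W$, with both in $S$. Either this is the pair $a^\downarrow<a^\uparrow$, or Lemma 4.7 and (5) show that $y_{s'}$ occurs in $u_s$. In both cases $s'<s$ in $I_n$.

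Suppose $s'<w<s$ with $w\notin S$. Then $w$ is ordinary, and Lemma 4.7 gives $D_w\sqsubseteq u_s$. Hence
$$D_w\sqsubseteq D_{s'}\sqsubseteq P_w,$$
contradicting (4). So $S$ is convex, and $n$ can fire.

By (5), $n$ receives the prescribed argument. By (3), it then returns the prescribed output positions and input directions, which preserves both assertions. At the end of the run they say that its map is $\theta.\mathtt{root}$. ∎

It remains to remove the auxiliary wires, which make sense only for monomials.

**Proposition 4.9.** *For every run $\sigma$ with wiring $\lambda$, there is a canonical expression $t_\sigma\colon\mathcal y\to E^\lambda$ denoting its map at every $V\mathcal y^V$. If $E$ is plain, the expression uses only plain shapes.*

*Proof.* We use induction on the number of binders. If there are none, every firing is canonical. Otherwise let $\ell=[[a,b],c]$ be the first binder in the run.

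*Sorting the earlier boxes.* Call a box preceding $\ell$ *inner* if, when it fires, one of its inputs is above $a^\downarrow$ and one is below $a^\uparrow$. Call the others *outer*. After an inner box fires:

1. its outputs lie between $a^\downarrow$ and $a^\uparrow$;
2. every surviving wire that was above one of its inputs is above $a^\downarrow$, and every one that was below an input is below $a^\uparrow$.

An outer box immediately following an inner box therefore does not depend on it, and Lemma 4.6 lets us exchange them. They remain outer and inner, because firing never removes relations between surviving wires. We may thus assume that the run begins with the outer boxes, then the inner boxes, then $\ell$.

*Collecting the inputs.* Let $W$ be the poset after the outer boxes. Any box consuming $a$ is inner, so $a^\downarrow<a<a^\uparrow$ is still a component of $W$. The inputs of $\ell$ are convex when it fires. Hence $a$, and by item 1 every output of an inner box, is consumed by an inner box or by $\ell$. Together these nodes replace some subset $T\subseteq W$ by the single wire $c$.

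Suppose $w:W\setminus T$ is above an element of $T$. By item 2, it is above an input of $\ell$ when $\ell$ fires. The same holds with "below". It follows that $T$ is convex. With Lemma 4.5, it also follows that the poset after $\ell$ is exactly $W/T$, with $c$ in place of $*$.

*Currying.* Write $T=T_0\sqcup\{a^\downarrow<a<a^\uparrow\}$, where $T_0$ consists of ordinary wires. The subset $T_0\sqcup\{a\}$ is convex. By Lemma 4.5, the inner boxes fire from it and end at $\{b\}$. If $\Gamma'$ is their tensor product, they give a canonical expression
$$\beta\colon\Gamma'\otimes\boxtimes_{T_0}\otimes\,a\longrightarrow b.$$
The same lemma identifies the argument of $\ell$ with the composite
$$\Gamma'\otimes\boxtimes_{T_0}\longrightarrow\mathcal y^V\triangleleft(\Gamma'\otimes\boxtimes_{T_0}\otimes\,a)\triangleleft V\mathcal y\longrightarrow\mathcal y^V\triangleleft b\triangleleft V\mathcal y.$$
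Under (2), this is the unit of the tensor–hom adjunction followed by $[a,\beta]$. That is the currying of $\beta$.

Replace $\ell$ and the inner boxes by one box $[\boxtimes_{T_0},c]$, supplied by the canonical expression that curries $\beta$ and applies $\ell$. We call this *contracting* $\ell$. Deleting the chain of $\ell$, and firing the new box in place of the old nodes, gives a run with the same map and one fewer binder. The induction hypothesis applies.

*The plain case.* If all boxes have discrete posets, then ordinary wires stay pairwise incomparable until the first binder fires. So $T_0$ is discrete, and $\beta$ and the new box are plain. When no binders remain, every poset in the run is discrete. ∎

*Proof of Proposition 3.9.* A flat shape has finitely many wirings and runs. By Propositions 4.8 and 4.9, $\theta.\mathtt{root}$ agrees with an instance of some $t_\sigma$ at every $V\mathcal y^V$. By Lemma 3.8 it agrees everywhere. Lemma 4.1 transfers the result to arbitrary shapes. ∎

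This completes the proof of Theorem 3.2. It also shows that $A$ has a parametric operation iff $A^\flat$ has a wiring with a run, so the existence problem is in NP.

## 5 Recovering the free symmetric monoidal closed category

Proposition 3.9 shows that $\mathbf F(A)\to\mathrm{Can}(A)$ is surjective for plain $A$. We now prove that it is injective.

### 5.1 Every morphism comes from a run

In this section $E$ is plain and flat. The *scope* of a binder $[[a,b],c]$ is the set of boxes reachable from $a$ along directed paths through boxes.

Before the first binder of a run fires, an ordinary wire is above its $a^\downarrow$ iff it is below its $a^\uparrow$, iff it is $a$ or an output of an inner box. This follows by induction on the firings. Since all these wires are consumed by the time that binder has fired, the inner boxes are exactly its scope. An acyclic diagram has a well-defined composite in any symmetric monoidal category. Consequently, as a morphism of $\mathbf F$,

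$$t_\sigma\text{ depends only on the wiring and on the order of the binders in }\sigma.\tag{6}$$

**Lemma 5.1.** *Every element of $\mathbf F(E)$ is an instance of some $t_\sigma$.*

*Proof.* Define a *nested diagram* to be an acyclic string diagram whose vertices are boxes or *bubbles*. A bubble applies a binder $[[a,b],c]$ to the currying of a nested diagram from $w_1,\ldots,w_k,a$ to $b$. As a vertex, it has inputs $w_1,\ldots,w_k$ and output $c$.

Take a cut-free derivation of $\Gamma\vdash z$. Its axioms give a wiring. Each conclusion is a tensor of variables or a hom $[a,b]$. By induction, the derivation denotes a nested diagram in the first case and the currying of one in the second. Axioms give wires, and the tensor and unit rules juxtapose or regroup diagrams. The right rule for the hom curries, and the left rule inserts a box or a bubble. Naturality of currying lets us perform any precomposition inside a curried diagram.

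Working from the innermost bubbles outward, move out of each bubble all vertices not reachable from its bound wire $a$. These vertices can be composed first, without touching $a$. Naturality of currying therefore shows that the morphism is unchanged. This normal form plays the role of the canonical nets of [AHH26], which build on Lamarche's essential nets [Lam08].

List the vertices in topological order, recursively replacing each bubble by its contents followed by its binder. We claim that such a list fires from the disjoint union of the diagram's inputs and the chains of its binders, ending at its discrete set of outputs. For a bubble, apply the inductive claim to its contents. By Lemma 4.5, this leaves $\{a^\downarrow,b,a^\uparrow\}$ unrelated to all other wires, with order contained in $a^\downarrow<b<a^\uparrow$. The binder then fires and leaves $c$ isolated.

So the list is a run $\sigma$. Its first binder belongs to a bubble containing only boxes, and these are its scope. Contracting the binders in order thus rebuilds the bubbles one at a time, and $t_\sigma$ is the given morphism. ∎

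### 5.2 Faithfulness

*Proof of Theorem 3.3.* First let $E$ be plain and flat, and let $\sigma$ be a run. The interpretation of $t_\sigma$ has terms as in (3). They determine the wiring and the weights. We show that they determine $t_\sigma$ in $\mathbf F$.

Suppose $n$ immediately precedes $m$ and $e_n\le e_m$. If $m$ consumed an output $o$ of $n$, then $e_n>|D_o|=e_m$. If an input $w$ of $m$ were below an input $s$ of $n$, Lemma 4.7 would put $D_w$ inside the argument $u_s$ of $n$, and again $e_n>e_m$. So $m$ does not depend on $n$, and they can be exchanged.

By (6), the exchange preserves $t_\sigma$ unless both nodes are binders. Suppose they are, and contract all earlier binders. Contracting $n$ produces a box that immediately precedes $m$, and whose output $m$ does not consume. This box is not inner for $m$, because every output of an inner box is consumed by a later inner box or by $m$. Hence the two scopes are disjoint, and contracting $n$ leaves the scope of $m$ unchanged. The exchanged run gives the same statement with $n$ and $m$ reversed. So the two contractions commute, and $t_\sigma$ is again preserved.

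Fix an order on the nodes for breaking ties. By such exchanges, we can sort $\sigma$ by decreasing weight without changing $t_\sigma$. The sorted run depends only on the terms. By Lemma 5.1, distinct elements of $\mathbf F(E)$ therefore have distinct terms. By Lemma 4.2(b), they differ at $V\mathcal y^V$ for some finite $V$.

For a general plain shape $A$, distinct $t,t':\mathbf F(A)$ remain distinct after composition with $\kappa$, by Lemma 4.1. These composites differ at some finite $V\mathcal y^V$, so $t$ and $t'$ differ there too. ∎

**Remark 5.2 (Naturality is not enough).** Parametricity cannot be replaced by dinaturality, for a reason familiar from [BFSS90]. Consider the endomorphism of $[\mathtt p,\mathtt p]\otimes\mathtt q\otimes\mathtt q$ that inspects the first position $\varphi$ of $[\mathtt p,\mathtt p]$. It swaps the copies of $\mathtt q$ forever if $\varphi_1$ has a fixed point, and is the identity otherwise. This family is dinatural, because $fg$ has a fixed point iff $gf$ does. Yet it follows no single wiring.

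**Remark 5.3 (Hidden state, and further questions).** A morphism of the bicategory $\mathbb O\mathbf{rgTr}$ of [Spi26], together with an initial state, unfolds to a morphism of $\mathbf{PolyTr}$. Theorem 3.2 therefore describes the behavior of any family of such machines whose unfoldings are parametric, however large their state sets are. An organization that changes its wiring must use something about the particular interfaces it connects.

Two questions are left open. Lemma 4.2 uses infinite sets, and we have not classified the operations that are defined only on finitely branching trees. For shapes involving $\triangleleft$, we have shown that the structure maps generate all time-invariant parametric operations, but we have not axiomatized the equations between them.
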